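\documentclass[sigplan, 10pt, screen]{acmart}
\setcopyright{none}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cost}{cost}
\newcommand{\DMC}{\mathrm{DMC}}

\begin{document}

\title{DMC4DFT: The Optimal Data Movement Constant of In-Place Fourier Transforms of Almost All Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\pagestyle{plain}

\begin{abstract}
Data movement complexity (DMC) charges each memory access the square root of its LRU reuse distance, and it keeps constant factors. This paper determines the least DMC of the discrete Fourier transform, including the leading constant, for almost all lengths $n$. Cold misses are not charged, and the outputs may be left in any cells.

Every exact algorithm built from differentiable operations on $o(n)$ registers costs at least $(\kappa-o(1))n^{1.5}$, where $\kappa=\frac{16}{9}-\frac43\ln 2\approx0.8536$. The four-step FFT, run in place, attains this bound when $n$ is a product of two factors that both grow. For exact algorithms this condition is also necessary, and prime lengths cost at least $(1-o(1))n^{1.5}$. If a polynomially small error is allowed, $\kappa$ is the optimal constant of linear algorithms at every length. The lower bound also covers the two-dimensional and Walsh--Hadamard transforms.
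\end{abstract}

\maketitle

\section{Introduction}

A large Fourier transform does little arithmetic per datum, so much of its cost lies in moving data. \emph{Data movement complexity (DMC)} measures this cost over a whole cache hierarchy with one number~\cite{DingS,Smith}. Ding et al.~\cite{DMC4ML} applied it to machine learning kernels. For the recursive FFT they reported a cost between $6.4$ and $6.5$ times $n^{1.5}\sqrt{\log n}$, and they used this to compare FFT convolution with spatial convolution.

Their analysis concerns one program. Since DMC is totally ordered and keeps constants, one can also ask about the problem: \emph{which way of computing the Fourier transform has the least DMC, and what is its constant?} The order $n^{1.5}$ is familiar from earlier models of hierarchical memory~\cite{AACS}. To our knowledge, the constant has not been studied.

Three ways of traversing $n$ data twice show what is at stake. Repeating the first order costs $n^{1.5}$. Reversing it costs about $\frac23n^{1.5}$. Reading a square array by rows and then by columns costs about $\kappa n^{1.5}$, where
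\[
\kappa=\int_0^1\!\!\int_0^1\!\sqrt{1-xy}\,dx\,dy=\frac{16}{9}-\frac43\ln2\approx0.8536 .
\]
The four-step FFT follows the third pattern. An algorithm may, however, recompute values, keep redundant combinations of them, or use another factorization. We show that none of this lowers the constant.

In the model of Section~\ref{sec:background}, the contributions are the following.
\begin{itemize}
\item A lower bound of $(\kappa-o(1))n^{1.5}$ for every unitary transform whose entries have equal modulus (Theorem~\ref{thm:lower}). It holds for differentiable algorithms that compute a matrix within $o(1)$ of the transform. It also holds for data-independent programs with arbitrary operations on $\beta$-bit words, if $\beta\to\infty$ and $o(\beta)$ bits of accuracy are lost.
\item A matching bound for the in-place four-step FFT. For powers of two the optimum is $\kappa n^{1.5}+O(n^{1.25})$ (Theorem~\ref{thm:four}).
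\item A characterization of the lengths at which exact algorithms attain $\kappa$: the ratio of $n$ to its largest prime factor must tend to infinity (Theorem~\ref{thm:prime}).
\item A linear algorithm with very small error that attains $\kappa$ at every length (Theorem~\ref{thm:approx}).
\end{itemize}

These results have two further uses. First, they correct the cost of whole-image FFT convolution in~\cite{DMC4ML} from order $n^{2.5}\sqrt{\log n}$ to order $n^3$. Second, they separate DMC from I/O complexity: lower bounds proved for one cache size at a time cannot give a constant above $\frac23$. Section~\ref{sec:discussion} explains both points and lists the cases that remain open.

\section{Background}
\label{sec:background}

A \emph{trace} is a sequence of accesses to memory cells, at positions $1,\dots,L$. A \emph{segment} is an interval of positions. The \emph{footprint} $W(I)$ of a segment $I$ is the number of distinct cells accessed in it. A \emph{reuse} is a pair $u<v$ of consecutive accesses to the same cell, and its \emph{reuse distance} is $W([u+1,v])$.

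\begin{definition}[Data Movement Complexity~\cite{DingS,DMC4ML}]
\[
\DMC=\sum_{\text{reuses }(u,v)}\sqrt{W([u+1,v])}.
\]
\end{definition}

Loads and stores both count as accesses. As in the FFT analysis of~\cite{DMC4ML}, the first access to a cell is free, and loop indices and addresses are not part of the trace. The model is sequential and has no cache blocks.

An algorithm has $\rho\ge1$ registers. A step is a load, a store, or a free operation on the registers. The $n$ inputs start in $n$ distinct cells, and all other initial contents are independent of the input. The $n$ outputs end in $n$ distinct cells of the algorithm's choice, which may include input cells. Our upper bounds use $\rho=O(1)$.

A matrix $F$ is \emph{flat} if it is $n\times n$, unitary, and all its entries have modulus $n^{-1/2}$. The discrete Fourier transform (DFT) has entries $\omega_n^{jk}/\sqrt n$, with $\omega_n=e^{-2\pi i/n}$, and is flat. So are the multidimensional DFT and the Walsh--Hadamard transform.

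\begin{definition}[Smooth Algorithm]
Cells and registers hold complex numbers. An algorithm for $F$ is \emph{smooth with error $\varepsilon$} if there are a nonempty open set of inputs and a matrix $T$ with $\|T-F\|\le\varepsilon$ in operator norm such that, on this set, the algorithm follows one sequence of steps, its operations are differentiable as real maps, and it returns $Tx$ in fixed cells. It is \emph{exact} if $\varepsilon=0$.
\end{definition}

This class includes all linear algorithms and all arithmetic programs with finitely many comparisons. A second class allows arbitrary manipulation of bits.

\begin{definition}[Word Algorithm]
Cells and registers hold $\beta$ bits, with $\beta$ even. The sequence of steps and the output cells are fixed, and the operations are arbitrary. An input word encodes a complex number whose real and imaginary parts are multiples of $2^{-\beta/2}$ in $[0,1)$. Each output word is decoded by a fixed rule. The algorithm \emph{loses $\ell\ge0$ bits} if its decoded output is always within Euclidean distance $2^{-(\beta-\ell)/2}\sqrt n$ of $Fx$.
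\end{definition}

To evaluate $\kappa$, integrate over $y$ and put $1-x=t^2$. This gives $\frac43\int_0^1(t^2+\frac{t}{1+t})\,dt=\frac{16}9-\frac43\ln2$. The function $\sqrt{1-xy}$ is monotone in each variable and takes values in $[0,1]$. Hence every Riemann sum $R$ for it on a uniform $K_1\times K_2$ grid satisfies
\begin{equation}
\label{eq:riemann}
|R-\kappa|\le 1/K_1+1/K_2 .
\end{equation}

\section{Data Movement Complexity Analyses}

We begin by comparing an arbitrary trace with an idealized one. The comparison gives the lower bound, which we then match.

\subsection{Segments and Plans}

\paragraph{\textit{Setup}}
An input \emph{enters} at the first access to its cell, and an output \emph{exits} at the last access to its cell. If such a cell is never accessed, we append a load of it, at no cost. Let $u_1<\dots<u_n$ be the entries and $v_1<\dots<v_n$ the exits. We number the inputs and outputs in these orders.

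A segment $I$ \emph{inherits} a cell if the cell is accessed both in $I$ and before $I$. Let $H(I)$ be the number of inherited cells. Equivalently, $H(I)$ counts the reuses that start before $I$ and end in $I$.

\paragraph{\textit{Plans}}
In an idealized trace, each datum is touched once when an input enters and once when an output exits. We allow fractions of data.

\begin{definition}[Plan]
A \emph{plan} is an array $\mu(i,j)\ge0$ with row and column sums at most $1$, supported on pairs with $u_i<v_j$. Let $H_\mu(I)$ be the weight of the pairs with $u_i$ before $I$ and $v_j\in I$. Let $W_\mu(I)$ be the weight of the pairs with $u_i\in I$ or $v_j\in I$. The cost of the plan is
\[
\cost(\mu)=\sum_{i,j}\mu(i,j)\sqrt{W_\mu([u_i+1,v_j])}.
\]
\end{definition}

The next lemma is the main tool. It says that a trace whose segments inherit as much as those of a plan costs as much as the plan, however often it touches its cells.

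\begin{lemma}[Comparison with a Plan]
\label{lem:compare}
Let $E>0$. If $H(I)\ge H_\mu(I)-E$ for every segment $I$, then
\[
\DMC\ge\cost(\mu)-2n\sqrt E .
\]
\end{lemma}

\begin{proof}
\emph{Footprints.} Suppose that $I$ contains $a$ entries and $b$ exits. The cells of the entering inputs are not inherited, so $W(I)\ge a+H(I)$. Also $W_\mu(I)\le a+H_\mu(I)$. Hence $W(I)\ge W_\mu(I)-E$. Moreover $W(I)\ge\max(a,b)\ge W_\mu(I)/2$.

Let $\phi(w)=\sqrt{w+E}-\sqrt E$. This function is increasing and concave, and
\[
\sqrt w-\sqrt E\le\phi(w)\le w/(2\sqrt E).
\]
For $w\le2E$ we get $\phi(w)^2\le w/2$. For $w\ge2E$ we have $\phi(w)\ge\sqrt E/2$, so $\phi(w)^2=w-2\sqrt E\,\phi(w)\le w-E$. Therefore
\begin{equation}
\label{eq:foot}
\sqrt{W([s,t])}\ge g(s,t):=\phi\bigl(W_\mu([s,t])\bigr).
\end{equation}
We set $g(t+1,t)=0$.

\emph{Weights on segments.} For $s\le t\le L$ put
\[
\Delta(s,t)=g(s,t)-g(s+1,t)\ge0,
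\]
and put $\Delta(s,L+1)=0$. We have $\Delta(s,t)=\phi(w+\delta)-\phi(w)$, where $w=W_\mu([s+1,t])$ and $\delta$ is the weight of the pairs with an end at $s$ and no end in $[s+1,t]$. As $t$ grows, $w$ cannot decrease and $\delta$ cannot increase. By concavity, $\Delta(s,t)$ is nonincreasing in $t$. So the weights
\[
\lambda([s,t])=\Delta(s,t)-\Delta(s,t+1)
\]
are nonnegative. For any positions $u<v$, telescoping twice gives
\begin{equation}
\label{eq:tele}
\sum_{s=u+1}^{v}\sum_{t=v}^{L}\lambda([s,t])=\sum_{s=u+1}^v\Delta(s,v)=g(u+1,v).
\end{equation}
The left side runs over exactly the segments that begin after $u$ and contain $v$. Since $\mu$ has total weight at most $n$,
\[
\sum_I\lambda(I)=\sum_s g(s,s)\le\sum_s\frac{W_\mu([s,s])}{2\sqrt E}\le\frac n{\sqrt E}.
\]

\emph{Conclusion.} Apply \eqref{eq:foot} and \eqref{eq:tele} to every reuse. Then apply \eqref{eq:tele} to every pair of the plan:
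\begin{align*}
\DMC&\ge\sum_I\lambda(I)H(I)\ge\sum_I\lambda(I)H_\mu(I)-n\sqrt E\\
&=\sum_{i,j}\mu(i,j)\,g(u_i+1,v_j)-n\sqrt E\\
&\ge\cost(\mu)-2n\sqrt E.\qedhere
\end{align*}
\end{proof}

\subsection{Flat Transforms}

\paragraph{\textit{Inherited Cells}}
Let $B(I)$ be the set of outputs that exit in $I$, and let $C(I)$ be the set of inputs that enter \emph{outside} $I$. Whatever $B(I)$ learns about $C(I)$ has to pass through inherited cells or registers. We write $T[B,C]$ for the submatrix with rows $B$ and columns $C$.

\begin{lemma}[Bottleneck]
\label{lem:rank}
Fix the values of the inputs that enter in $I$. Then the outputs in $B(I)$ are determined by the contents, at the start of $I$, of the registers and the inherited cells. For a smooth algorithm that computes $T$,
\[
H(I)\ge\rank T[B(I),C(I)]-\rho .
\]
\end{lemma}

\begin{proof}
The outputs in $B(I)$ have their final values at the end of $I$. These depend only on the registers and on the cells accessed in $I$, as they stand when $I$ starts. Such a cell, if not inherited, still holds a constant or an input that enters in $I$. This proves the first claim.

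For a smooth algorithm, the map from $C(I)$ to $B(I)$ thus factors differentiably through $2(H(I)+\rho)$ real numbers. Its derivative has real rank $2\rank T[B(I),C(I)]$. The chain rule gives the inequality.
\end{proof}

Submatrices of a flat matrix have large rank by a standard spectral argument~\cite{Lokam}. We need versions of this that tolerate error.

\begin{lemma}[Flat Transforms: Inherited Cells]
\label{lem:flat}
In an algorithm for a flat matrix $F$, every segment satisfies
\[
H(I)\ge|B(I)|\,|C(I)|/n-E .
\]
Here $E=\rho+\varepsilon^2n$ for a smooth algorithm with error $\varepsilon$, and $E=\rho+1+(\ell+43)n/\beta$ for a word algorithm that loses $\ell$ bits.
\end{lemma}

\begin{proof}
Write $B,C,H$ for $B(I),C(I),H(I)$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $F[B,C]$. They are at most $1$, and $\sum\sigma_i^2=|B||C|/n$.

\emph{Smooth algorithms.} Let $r=\rank T[B,C]$. By the Eckart--Young theorem, $\sum_{i>r}\sigma_i^2$ is at most the squared Frobenius norm of $(F-T)[B,C]$, which is at most $\varepsilon^2n$. Hence
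\begin{equation}
\label{eq:rank}
\rank T[B,C]\ge|B||C|/n-\varepsilon^2n,
\end{equation}
and Lemma~\ref{lem:rank} applies.

\emph{Word algorithms.} Let $r=\lfloor|B||C|/n\rfloor$, and assume $r\ge1$. By the Cauchy--Binet formula, the squared moduli of the $r\times r$ minors of $F[B,C]$ add up to the $r$th elementary symmetric polynomial of the $\sigma_i^2$. Moving two arguments apart while keeping their sum does not increase this polynomial. Such moves within $[0,1]$ lead to a vector with $r$ ones, so the value is at least $1$. There are at most $4^n$ minors. Thus some $r\times r$ submatrix $G$ has $|\det G|^2\ge4^{-n}$.

Set all inputs outside the columns of $G$ to zero. The image under $G$ of the unit cube of $\mathbb C^r=\mathbb R^{2r}$ has volume at least $4^{-n}$. Let $\eta=2^{-(\beta-\ell)/2}$. Rounding a point of the cube down to an encodable input moves it by at most $\sqrt2\,\eta\sqrt n$. Hence each point of the image is within $3\eta\sqrt n$ of a decoded output, restricted to the rows of $G$. By Lemma~\ref{lem:rank} there are at most $2^{\beta(H+\rho)}$ such outputs. A ball of this radius has volume $(9\pi n\eta^2)^r/r!\le e^{9\pi n}\eta^{2r}$. So
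\[
2^{\beta(H+\rho)}\,e^{9\pi n}\,2^{-r(\beta-\ell)}\ge4^{-n}.
\]
Taking logarithms gives $H+\rho\ge r-(\ell+43)n/\beta$.
\end{proof}

\paragraph{\textit{The Uniform Plan}}
The quantity $|B||C|/n$ suggests the plan that sends a $1/n$ share of every input to every output.

\begin{theorem}[Flat Transforms: DMC Lower Bound]
\label{thm:lower}
Let $F$ be flat. Every smooth algorithm for $F$ with error $\varepsilon$ has
\[
\DMC\ge\bigl(\kappa-O(\sqrt{\rho/n}+\varepsilon)\bigr)n^{1.5}.
\]
Every word algorithm for $F$ that loses $\ell$ bits has
\[
\DMC\ge\bigl(\kappa-O(\sqrt{\rho/n}+\sqrt{(\ell+1)/\beta})\bigr)n^{1.5}.
\]
The implied constants are absolute.
\end{theorem}

\begin{proof}
Take $E\ge1$ from Lemma~\ref{lem:flat}. It suffices to prove $\DMC\ge\kappa n^{1.5}-O(n\sqrt E)$. Let $k=\lfloor\sqrt{nE}\rfloor+1$ and $m=n-k$. We may assume $m\ge1$, since otherwise the bound is trivial.

The segment $[1,v_k]$ inherits nothing and contains $k$ exits. By Lemma~\ref{lem:flat}, at most $nE/k<k$ inputs enter after it. So the first $m$ inputs all enter before any of the last $m$ outputs exits. Give weight $1/n$ to each of these $m^2$ pairs. This is a plan with $H_\mu(I)\le|B(I)||C(I)|/n$, so Lemma~\ref{lem:compare} applies.

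For $1\le i,j\le m$, exactly $i(m-j)$ of the pairs have no end in $[u_i+1,v_{k+j}]$. By \eqref{eq:riemann},
\[
\cost(\mu)=\frac1n\sum_{i,j=1}^m\sqrt{\frac{m^2-i(m-j)}{n}}\ge\frac{m^3}{n^{1.5}}\Bigl(\kappa-\frac2m\Bigr).
\]
As $m^3\ge n^3-3kn^2$, this is at least $\kappa n^{1.5}-O(n\sqrt E)$.
\end{proof}

\subsection{Four-Step FFT}

\paragraph{\textit{Small Transforms}}
The inner transforms need only the right order of cost. The following estimate uses the classical recursive FFT~\cite{AACS,Frigo} and Bluestein's reduction~\cite{Bluestein}.

\begin{lemma}[Chirp Transform]
\label{lem:chirp}
For $|\zeta|=1$, the sums $\sum_{j<s}x_j\zeta^{jk}$ for $0\le k<s$ can be computed with $O(s)$ cells, $O(s\log 2s)$ accesses and DMC $O(s^{1.5})$.
\end{lemma}

\begin{proof}
Consider an in-place recursive radix-2 FFT. A call of size $m$ touches $m$ data cells and $m/2$ roots of unity, and it makes $O(m)$ accesses outside its two subcalls. Take a reuse that lies within the call but not within one subcall. It ends either at one of these accesses or at the first access to a cell within a subcall. So there are $O(m)$ such reuses, each at distance $O(m)$. The cost obeys $R(m)\le2R(m/2)+O(m^{1.5})$ and is $O(m^{1.5})$.

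The identity $2jk=j^2+k^2-(k-j)^2$ turns the given sums into a cyclic convolution whose length is a power of two of order $s$. This takes three such FFTs and $O(s)$ further accesses, all within $O(s)$ cells.
\end{proof}

\paragraph{\textit{Row-to-Column Reuses}}
A \emph{two-pass algorithm} works on a $K_1\times K_2$ array. Pass 1 runs one task on each row, and pass 2 runs one task on each column. Each pass has its own workspace. A task accesses all cells of its row or column, all cells of the workspace of its pass, and nothing else.

\begin{lemma}[Two-Pass DMC]
\label{lem:two}
Suppose that each task of pass $h$ accesses at most $s_h$ cells and that its internal reuses cost $O(s_h^{1.5})$. With $N=K_1K_2$,
\[
\DMC\le\kappa N^{1.5}+O\bigl(K_1s_1^{1.5}+K_2s_2^{1.5}\bigr).
\]
\end{lemma}

\begin{proof}
Between consecutive tasks of pass $h$ there are at most $s_h$ workspace reuses, each at distance at most $2s_h$. These and the internal reuses fit in the error term.

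One reuse remains for each array cell $(i,j)$, from row task $i$ to column task $j$. No cell $(i',j')$ with $i'<i$ and $j'>j$ is accessed during it. Its distance is therefore at most $N-(i-1)(K_2-j)+s_1+s_2$. By \eqref{eq:riemann}, these reuses cost at most
\[
N^{1.5}\Bigl(\kappa+\frac1{K_1}+\frac1{K_2}\Bigr)+N(\sqrt{s_1}+\sqrt{s_2}).
\]
Since $K_2\le s_1$, we have $N^{1.5}/K_1\le N\sqrt{s_1}\le K_1s_1^{1.5}$. The terms for the other pass are bounded in the same way.
\end{proof}

\paragraph{\textit{The Algorithm}}
The four-step FFT is due to Gentleman and Sande~\cite{GS}; see also Bailey~\cite{Bailey}. Let $n=n_1n_2$, and write the input and output indices as $j=j_1+n_1j_2$ and $k=k_2+n_2k_1$, with $0\le j_h,k_h<n_h$. Then
\[
\omega_n^{jk}=\omega_{n_1}^{j_1k_1}\,\omega_n^{j_1k_2}\,\omega_{n_2}^{j_2k_2}.
\]
Regard $x_j$ as cell $(j_1,j_2)$ of an array. Pass 1 replaces each row by its DFT and multiplies cell $(j_1,k_2)$ by $\omega_n^{j_1k_2}$. These factors are generated by repeated multiplication, so no table of size $n$ is needed. Pass 2 replaces each column by its DFT. Output $k$ is left in cell $(k_1,k_2)$, which is transposed order.

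\begin{theorem}[Four-Step FFT Is Optimal]
\label{thm:four}
For $n=n_1n_2$, the four-step FFT has
\[
\DMC\le\kappa n^{1.5}+O\bigl(n\sqrt{n_1+n_2}\bigr).
\]
Among exact algorithms with a fixed, sufficiently large number of registers, the least DMC is
\begin{enumerate}
\item $\kappa n^{1.5}+O(n^{1.25})$ for the DFT and the Walsh--Hadamard transform, when $n$ is a power of two;
\item $\kappa n^3+O(n^{2.5})$ for the two-dimensional DFT of an $n\times n$ image, for every $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use Lemmas~\ref{lem:chirp} and~\ref{lem:two} with $K_h=n_h$, $s_1=O(n_2)$ and $s_2=O(n_1)$. For (1), take $n_1$ and $n_2$ within a factor of two of each other. The Walsh--Hadamard transform is the same radix-2 computation without roots of unity. For (2), transform the rows and then the columns of the image. The lower bounds are Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Transform Variants}

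\paragraph{\textit{Lengths with a Large Prime Factor}}
The four-step FFT needs two growing factors. We now show that every exact algorithm needs them too. We use Chebotar\"ev's theorem: for prime $p$, every square submatrix of $(\omega_p^{jk})_{0\le j,k<p}$ is nonsingular~\cite{Tao}.

\begin{lemma}[Ranks at Length $dp$]
\label{lem:cheb}
If $n=dp$ with $p$ prime, then every $b\times a$ submatrix of the DFT has rank at least $\min(a,b)/d$.
\end{lemma}

\begin{proof}
At least $a/d$ of the column indices have the form $j_0+dj'$ with a common $0\le j_0<d$ and distinct $0\le j'<p$. At least $b/d$ of the row indices $k$ are distinct modulo $p$. On these rows and columns $\omega_n^{(j_0+dj')k}=\omega_n^{j_0k}\omega_p^{j'k}$. Up to row scaling, this is a submatrix of the $p$-point DFT.
\end{proof}

For small submatrices this exceeds the bound \eqref{eq:rank}, so we can use a more expensive plan. Let $D(n)$ be the least DMC of an exact algorithm for the DFT, with a fixed, sufficiently large number of registers. Let $P(n)$ be the largest prime factor of $n$.

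\begin{theorem}[Exact DFT: Dependence on the Length]
\label{thm:prime}
If $n=dp$ with $p$ prime, every exact algorithm for the DFT has
\[
\DMC\ge\Bigl(\kappa+\frac1{8d^4}\Bigr)n^{1.5}-O(n\sqrt\rho).
\]
If $n$ is prime, it has $\DMC\ge n^{1.5}-2n\sqrt\rho$. Along any sequence of lengths tending to infinity,
\[
D(n)/n^{1.5}\to\kappa\quad\text{if and only if}\quad n/P(n)\to\infty .
\]
\end{theorem}

\begin{proof}
Every output depends on every input, so $u_n\le v_1$. If $u_n=v_1$, then an input cell is also an output cell and is accessed only once. A load would make an output equal to an input, and a store would destroy an input unread. Both are impossible, so $u_n<v_1$.

Let $\mu_0(i,j)=1/n$ for all $i,j$. Obtain $\mu$ from $\mu_0$ by changing the corner $i,j\le p$: put $1/d$ on its diagonal and $0$ elsewhere in it. All row and column sums remain $1$. The partial sum $S(a,b)=\sum_{i\le a,\,j\le b}\mu(i,j)$ equals $\min(a,b)/d$ if $a,b\le p$, and $ab/n$ otherwise.

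Suppose that $a$ inputs enter before $I$ and $b$ outputs exit in $I$. If $a=n$, then $H_\mu(I)=b=ab/n$. If $a<n$, then $B(I)$ consists of the first $b$ outputs, and $H_\mu(I)=S(a,b)$. In both cases \eqref{eq:rank} and Lemma~\ref{lem:cheb} give $H_\mu(I)\le\rank F[B(I),C(I)]$. Lemmas~\ref{lem:rank} and~\ref{lem:compare} then give
\[
\DMC\ge\cost(\mu)-2n\sqrt\rho .
\]

To evaluate the cost, note that
\[
W_\mu([u_i+1,v_j])=n-i+S(i,j).
\]
If $d=1$, then $\mu$ is the identity matrix and $\cost(\mu)=n^{1.5}$. In general, $\cost(\mu_0)\ge(\kappa-2/n)n^{1.5}$ by \eqref{eq:riemann}. Only the corner terms differ between the two plans. Since $1/d=p/n$, the difference $\cost(\mu)-\cost(\mu_0)$ equals
\begin{align*}
&\frac1n\sum_{i,j\le p}\Bigl(\sqrt{n-i+ip/n}-\sqrt{n-i+ij/n}\Bigr)\\
&\qquad\ge\frac1{2n^{2.5}}\sum_{i,j\le p}i(p-j)=\frac{p^4-p^2}{8n^{2.5}} .
\end{align*}
This proves the two bounds, and with them the ``only if'' part.

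Conversely, $n$ has a factorization in which both factors are at least $\min(n/P(n),n^{1/3})$. If $P(n)\ge n^{1/3}$, take $P(n)$ as one factor. Otherwise multiply prime factors together until the product first reaches $n^{1/3}$; it is then below $n^{2/3}$. Theorems~\ref{thm:four} and~\ref{thm:lower} finish the proof.
\end{proof}

For each fixed $d$, the integers $dp$ have density zero. Hence $D(n)/n^{1.5}\to\kappa$ along a set of lengths of density one.

\paragraph{\textit{Approximate Transforms}}
Theorem~\ref{thm:lower} tolerates error, but Theorem~\ref{thm:prime} does not. The penalty for primes in fact disappears once a very small error is allowed. The algorithm uses oversampling and local interpolation, as in nonuniform FFTs~\cite{DR} and low-communication FFTs~\cite{Tang}.

\begin{theorem}[Approximate DFT of Any Length]
\label{thm:approx}
For all large $n$ and $2^{-n^{0.1}}\le\varepsilon<1$, there is a linear algorithm for the DFT with error $\varepsilon$ and
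\[
\DMC\le\kappa n^{1.5}+O\bigl(n^{1.4}\log(n/\varepsilon)\bigr).
\]
Hence, if $\varepsilon\to0$ and $\log(1/\varepsilon)=o(n^{0.1})$, the least DMC of a smooth algorithm with error $\varepsilon$ is $(\kappa+o(1))n^{1.5}$ for all lengths.
\end{theorem}

\begin{proof}
Put $m=\lceil\sqrt n\rceil$, $a=\lceil n^{0.4}\rceil$, $r=\lceil\log_2(n^2/\varepsilon)\rceil$ and $M=m+ra$. Then $M=O(\sqrt n)$. Write $e(\theta)=e^{-2\pi i\theta}$, and write $\langle\theta\rangle$ for the distance from $\theta$ to the nearest integer. Pad $x$ with zeros to length $m^2$. The transform $y$ satisfies
\begin{gather*}
\sqrt n\,y_k=\sum_{b<m}e(bmk/n)\,X_b(k/n),\\
\text{where}\quad X_b(\theta)=\sum_{l<m}x_{bm+l}\,e(l\theta).
\end{gather*}

\emph{Interpolation.} Let $J=r(a-1)$, and define $h_l$ by
\[
\sum_lh_lz^l=(z^{-J}+\dots+z^{m-1})\Bigl(\frac{1+\dots+z^{a-1}}a\Bigr)^r .
\]
Then $h_l=1$ for $0\le l<m$, and $h_l=0$ outside $[-J,m-1+J]$. Put $\psi(\theta)=\frac1M\sum_lh_le(l\theta)$. For $0\le l<m$,
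\[
\sum_{s<M}e(ls/M)\,\psi(\theta-s/M)=\sum_{l'\equiv l\ (\mathrm{mod}\ M)}h_{l'}e(l'\theta)=e(l\theta),
\]
because $J\le M-m$. So $X_b(\theta)=\sum_{s<M}X_b(s/M)\psi(\theta-s/M)$, and
\[
\sqrt n\,y_k=\sum_{s<M}\psi\Bigl(\frac kn-\frac sM\Bigr)\sum_{b<m}e\Bigl(\frac{bmk}n\Bigr)X_b\Bigl(\frac sM\Bigr).
\]
Say that $s$ \emph{serves} $k$ if $\langle k/n-s/M\rangle<1/a$. The algorithm keeps only these terms. Since $|\psi(\theta)|\le(2a\langle\theta\rangle)^{-r}$, each dropped term has $|\psi|\le2^{-r}$. Every entry of the unitary DFT matrix thus changes by at most $M2^{-r}/\sqrt n$. The error in operator norm is at most $\sqrt n\,M2^{-r}\le\varepsilon$.

\emph{Pass 1.} Row $b$ of an $m\times M$ array holds block $b$ of $x$, followed by zeros. A DFT of length $M$ replaces it by the values $X_b(s/M)$.

\emph{Pass 2.} Column $s$ serves $O(n/a)$ cyclically consecutive indices $k$. After the column is scaled, their inner sums form one chirp transform of size $O(n/a)$ with $\zeta=e(m/n)$. The task multiplies each sum by its value of $\psi/\sqrt n$, which has a closed form and needs no table. It adds the result to an accumulator in the workspace.

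The $O(n/a)$ outputs with $\langle k/n\rangle<2/a$ keep their accumulators to the end. Every other output is served by an interval of columns and holds an accumulator only during that interval. At most $\lceil n/M\rceil\le m$ of these outputs finish at column $s$, and they are stored in the cells of that column.

\emph{Cost.} Lemma~\ref{lem:two} applies with $K_1=m$, $K_2=M$, $s_1=O(\sqrt n)$ and $s_2=O(n^{0.6})$. Here $N=n+O(rn^{0.9})$, so $N^{1.5}=n^{1.5}+O(rn^{1.4})$. The error term of the lemma is $O(n^{1.4})$. The last claim follows from Theorem~\ref{thm:lower}, with $\rho$ fixed.
\end{proof}

\subsection{Discussion}
\label{sec:discussion}

\subsubsection{FFT for Convolution}
Ding et al.~\cite{DMC4ML} bound the cost of FFT convolution on an $n\times n$ image from below by $38.5\,n^{2.5}\sqrt{\log n}$, and they describe this bound as asymptotically tight. It adds up the costs of one-dimensional transforms and omits the reuses between the row pass and the column pass.

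By Theorem~\ref{thm:four}, these reuses dominate, and no algorithm avoids their cost. Three whole-image transforms, run one after another, cost at least $(3\kappa-o(1))n^3$. The pointwise product and the reuses between the stages add $O(n^3)$, so the method costs $\Theta(n^3)$.

Their formula for spatial convolution with a $k\times k$ kernel is $2\sqrt2k^3n^2+k^{1.5}n^{2.5}$. For fixed $k$, spatial convolution therefore wins by a factor of order $\sqrt n$, in place of $\sqrt{\log n}$. The two costs have the same order when $k^3$ is of order $n$, which agrees with the threshold they give. This comparison does not cover methods that transform small tiles.

\subsubsection{Cache Sizes and Cold Misses}
\paragraph{\textit{One Size at a Time}}
Let $Q(Z)$ be the number of reuses with distance above $Z$. These are the misses, other than cold misses, of an LRU cache of size $Z$. Then
\[
\DMC=\sum_{Z\ge0}\bigl(\sqrt{Z+1}-\sqrt Z\bigr)Q(Z).
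\]
It is natural to try to bound DMC by bounding each $Q(Z)$ separately. That approach cannot reach $\kappa$.

\begin{theorem}[Separate Cache Sizes]
Let $n$ be a square, and let $Q^*(Z)$ be the least value of $Q(Z)$ over exact algorithms for the DFT. Then
\[
\sum_{Z\ge0}\bigl(\sqrt{Z+1}-\sqrt Z\bigr)Q^*(Z)\le\bigl(\tfrac23+o(1)\bigr)n^{1.5}.
\]
\end{theorem}

\begin{proof}
Take the four-step FFT with $n_1=n_2$. Each task touches at most $s=O(\sqrt n)$ cells, and there are $O(n\log n)$ accesses in all. So the sizes $Z<2s$ contribute $O(n^{1.25}\log n)$.

For $Z\ge2s$, choose $\min(n,Z-2s)$ array cells and load all of them after every task. Consider a reuse within a task, a reuse of a chosen cell, or a reuse of a workspace cell. It spans only chosen cells and the cells of two tasks, so it hits. Every other array cell misses at most once. Thus $Q^*(Z)\le\max(0,n+2s-Z)$, and these sizes contribute at most $\sum_{d=1}^{n+2s}\sqrt d$.
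\end{proof}

The gap between $\frac23$ and $\kappa$ is thus a cost of serving all LRU cache sizes with one trace.

\paragraph{\textit{Cold Misses}}
Ding et al.\ also propose an added charge of $m^{1.5}$ for an algorithm that touches $m$ cells. An exact algorithm touches at least $n$ cells, and the four-step FFT touches $n+O(n_1+n_2)$. With this charge, the optimal constant is $1+\kappa$ whenever both factors grow.

\subsubsection{Open Cases}
Three questions are not settled here.
\begin{enumerate}
\item For exact transforms of prime length, we have $(1-o(1))n^{1.5}\le D(n)=O(n^{1.5})$, but not the constant.
\item The one-dimensional algorithms overwrite their input and permute their output. The lower bounds still hold if the input must be preserved or the output must be in natural order, but they may no longer be tight.
\item For powers of two, we do not know whether the term $O(n^{1.25})$ is necessary.
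\end{enumerate}

\section{Related Work}

DMC was introduced by Ding and Smith~\cite{DingS}. It has been computed for particular programs, by hand~\cite{Smith,DMC4ML} and by compiler~\cite{AutoLALA}. The closest work to our plans is the symmetric locality of Escalona, McKellips and Ding~\cite{Sym}. They study traces that visit the same data twice and relate their locality to the Bruhat order. A plan is a fractional version of such a trace. Lemma~\ref{lem:compare} compares it with an arbitrary trace, in which a cell may be reused any number of times.

Hong and Kung~\cite{HongK} found the I/O complexity of the FFT graph for one cache size, and Frigo et al.~\cite{Frigo} attained that order at all sizes at once. Aggarwal et al.~\cite{AACS} obtained $\Theta(n^{1+\alpha})$ for the FFT when address $x$ costs $x^\alpha$. The order $n^{1.5}$, and the removal of the factor $\sqrt{\log n}$, should be credited to this line of work. Guo, Gao and Tang~\cite{PACO} recently gave a lower bound with an explicit leading constant, for one cache size and for schedules of the FFT graph without recomputation. Hupp and Jacob~\cite{HJ} determined the leading constant of the non-compulsory misses of two-dimensional star stencils, again for one cache size.

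A bound for the FFT graph need not hold for the transform itself. A recent preprint even gives an exact algorithm with $o(n\log n)$ operations~\cite{OpenAI}. Arguments from the ranks of submatrices avoid fixing a graph, and they are classical in time-space tradeoffs~\cite{Tompa,Yesha}. Lemma~\ref{lem:rank} is of this kind, and \eqref{eq:rank} is a form of a known bound~\cite{Lokam}. The new step is to combine the constraints from all segments with weights that lose nothing in the leading term.

\section{Summary}

With cold misses uncharged and outputs allowed in any cells, the least DMC of the Fourier transform is $(\kappa+o(1))n^{1.5}$, where $\kappa=\frac{16}9-\frac43\ln2$. For exact algorithms this holds precisely when $n/P(n)\to\infty$, and the in-place four-step FFT is then optimal. For linear algorithms with polynomially small error it holds at every length. To leading order, the least cost of these transforms is the cost of reading an array once by rows and once by columns.

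\end{document}
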